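# The Threshold for Counting and Sampling CNF Solutions in the Local Lemma Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time algorithm that approximately counts the solutions of any CNF formula whose clauses have between $k$ and $2k$ variables and whose maximum degree is at most $(e-2^{-\Omega(k)})\,2^{k/2}$, for every sufficiently large fixed $k$. We also give an approximate sampler under the same condition. For even $k$, both problems are known to be hard at degree $e\,2^{k/2}+1$, so this determines the threshold together with its leading constant. The best previous bound for arbitrary CNF formulas was of order $2^{k/2}/k$.

The proof combines the recursion for the hard-core model with an amortized inclusion–exclusion procedure that keeps every intermediate formula inside the local lemma regime. A linear program turns the analysis into both algorithms.

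## 1 Introduction

### 1.1 Background

Call a CNF formula a *$(k,d)$-formula* if each clause has between $k$ and $2k$ distinct variables and no variable lies in more than $d$ clauses. The Lovász Local Lemma [EL] shows that such formulas are satisfiable for $d$ up to order $2^k/k$. Counting their solutions becomes hard much earlier.

**Question 1.1.** Given $k$, what is the largest $d$ for which the solutions of $(k,d)$-formulas can be approximately counted and sampled in polynomial time?

Moitra [Moi] gave the first algorithms that allow $d$ to be exponential in $k$, reaching roughly $2^{k/60}$. A series of papers improved the exponent [FGYZ, FHY, JPV, HWY], and Wang and Yin [WY] reached roughly $2^{k/4.82}$.

Liu, Wang, Yin, Zhang and Zhou [LWYZZ] recently obtained the correct exponent. They count and sample for general constraints of violation probability $p$ and dependency degree $D$ whenever $4ep(D+1)^2\le1$. Achlioptas [Ach] and Jain, Mizgerd and Pham [JMP] gave samplers and asymmetric versions at the same scale. A clause on $k$ variables can have $k(d-1)$ neighbors, so for $k$-CNF formulas of degree $d$ this condition gives
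$$d\le \frac{1+o(1)}{2\sqrt e\,k}\,2^{k/2}.$$

In the other direction, Bezáková et al. [BGGGS] combined a reduction of Bordewich, Dyer and Karpinski [BDK] with the hardness of the hard-core model [SS, GŠV]. Their bound makes the problem intractable once $d\ge e\,2^{\lceil k/2\rceil}+1$, even for monotone formulas. Hermon, Sly and Zhang [HSZ] matched it up to a constant factor in the monotone case. Moitra asked whether a similarly sharp transition can be located without monotonicity.

**Question 1.2.** Does the hard-core obstruction determine the threshold for CNF formulas with arbitrary signs and arbitrary overlaps?

### 1.2 Our Results

We show that it does for large even $k$.

**Theorem 1.3.** There is a constant $k_0$ such that the following holds whenever $k\ge k_0$ and
$$d\le\big(e-2^{-k/10^4}\big)\,2^{k/2}.$$
Given a $(k,d)$-formula on $n$ variables and $\varepsilon\in(0,1/2)$:

1. A deterministic algorithm approximates the number of solutions within a factor $1\pm\varepsilon$.
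2. A randomized algorithm outputs an assignment whose law is within total variation distance $\varepsilon$ of the uniform distribution on solutions.

Both algorithms run in time $(n/\varepsilon)^{2^{O(k)}}$.

For even $k$, the tractable and intractable degrees now differ by a factor $1+2^{-\Omega(k)}$. For odd $k$ a factor $\sqrt2+o(1)$ remains. The theorem improves the degree bound of [LWYZZ] by a factor of order $k$. Their result applies to general constraints and to small $k$, and their randomized algorithms are much faster than ours. We have not optimized $k_0$ or the constant $10^4$.

The constant $e$ has the following informal explanation. Fix the values of about $k/2$ variables. The clauses through them become shorter, and we insert the shortened clauses one at a time. If their conditional violation probabilities sum to $x$, all of them hold with probability about $e^{-x}$. When errors are measured on a square-root scale, one level of this recursion multiplies the squared error by at most
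$$d\,2^{-k/2}\cdot xe^{-x}\le d\,2^{-k/2}/e .$$
This is the large-degree form of Weitz's recursion [Wei], with the square-root potential used in [SSŠY, MP]. Recursions that insert shortened clauses appear in [LL, BGGGS, WY].

The difficulty is that shortened clauses accumulate. They can be very short, they can overlap heavily, and with mixed signs they can make the formula unsatisfiable. Assigning more variables to remove them shortens further clauses.

We avoid this by deleting the untouched clauses through a variable, using inclusion–exclusion, *before* we assign it. The correction terms have total weight $O(2^{-k/2})$ per variable, so we can afford $o(d)$ variables per level. The same operation *protects* a variable from ever receiving another shortened clause. A potential function shows that these operations are rare enough on average to preserve the constant $e$.

The resulting identities have signs, and their coefficients depend on the unknown marginals. Following Moitra's strategy, we treat the procedure as an existence proof and let a linear program find a certificate. Our certificate is a flow on the hypercube, and the sampler follows that flow.

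Several ingredients have precedents. Inclusion–exclusion combined with telescoping is the basis of [LWYZZ], and setting dangerous variables aside goes back to Beck [Bec]. Linear programs built from local Gibbs equations are studied in [FF]. Sampling by inserting one clause at a time is from [WY], and [JMP] use signed flows to analyze such an insertion.

### 1.3 Further Applications

In a *cause network* [Moi], the hidden variables are independent uniform bits, and each observed variable is an AND or an OR of hidden literals. A true AND or a false OR fixes all of its inputs. Every other observation imposes one clause, and the posterior is uniform on the solutions. Theorem 1.3 therefore gives the following.

**Corollary 1.4.** Suppose that, after the forced values are substituted, the remaining observations form a $(k,d)$-formula with $k,d$ as in Theorem 1.3. Then the posterior can be sampled to accuracy $\varepsilon$ in time $(n/\varepsilon)^{2^{O(k)}}$.

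## 2 Preliminaries

### 2.1 Notation and a Weighted Local Lemma

Throughout, $k$ is sufficiently large, constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $k\to\infty$. Put
$$\gamma=2^{-k/2},\qquad K=2^{k/5000},\qquad \lambda=2^{-0.39k},\qquad \delta=1/K .$$
The hypothesis of Theorem 1.3 reads
$$\gamma d\le e-K^{-1/2}.\tag{1}$$

In expressions such as $|c|$ and $c\cap P$, a clause stands for its set of variables. Its *mass* is $m(c)=2^{-|c|}$ and its *weight* is $w(c)=m(c)/\gamma$. A *piece* of a clause is the disjunction of a nonempty subset of its literals.

Formulas are multisets of clauses. We write $\mathbf 1_F$ for the indicator that $F$ is satisfied and $\mathbf 1_{\neg c}$ for the indicator that $c$ is violated. The restriction $F|\tau$ by a partial assignment $\tau$ deletes satisfied clauses and false literals.

Until Section 6, fix a formula $\Phi$ and one further clause $a_0$ such that $\Phi\wedge a_0$ is a $(k,d)$-formula. A formula is *derived* if it arises from $\Phi$ by deleting some clauses and replacing some others by pieces. It is *light* if the clauses through each variable have total mass at most $\lambda$. In $\Phi$ this total is at most $3\gamma$, so $\Phi$ is light.

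For a derived formula $\mathcal W$, let $\nu_{\mathcal W}(X)$ be the largest number of pairwise disjoint clauses of $\mathcal W$ that the assignment $X$ violates. Set
$$g_{\mathcal W}=(1-1/k)^{\nu_{\mathcal W}}.$$
Changing one variable changes $\nu_{\mathcal W}$ by at most one.

The next lemma is a weighted form of the standard conditional local lemma [EL, HSS]. Expectations are over a uniform assignment.

**Lemma 2.1.** Let $F$ and $\mathcal W$ be derived, with $F$ light. For every piece $c$ of a clause of $\Phi\wedge a_0$,
$$\mathbb E[\mathbf 1_Fg_{\mathcal W}\mathbf 1_{\neg c}]\le 8m(c)\,\mathbb E[\mathbf 1_Fg_{\mathcal W}].$$

*Proof.* Induct on the number of clauses of $F$. Let $F'$ consist of those disjoint from $c$. The left side is at most $(1-1/k)^{-2k}m(c)\,\mathbb E[\mathbf 1_{F'}g_{\mathcal W}]$. The clauses of $F\setminus F'$ have total mass at most $2k\lambda$. Adding them back one at a time and using induction gives $\mathbb E[\mathbf 1_Fg_{\mathcal W}]\ge(1-16k\lambda)\,\mathbb E[\mathbf 1_{F'}g_{\mathcal W}]$. Since $e^2<8$, the claim follows. ∎

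### 2.2 Local Valuations

Fix an integer accuracy parameter $\Lambda\ge2$, and put
$$T=\lceil 2^k\ln\Lambda\rceil,\qquad L=2k(2kd)^2,\qquad N=2L(T+1).$$
Join two variables if they share a clause of $\Phi\wedge a_0$. A *region* is a connected set of at most $N$ variables that contains $a_0$.

For every region $U$ and every $\alpha\in\{0,1\}^U$, introduce a formal symbol $\langle U,\alpha\rangle$, called an *atom*. It represents the indicator that $X_U=\alpha$ and that $X$ satisfies every clause of $\Phi$ not contained in $U$. We work with real linear combinations of atoms, of which two kinds are special.

- A *refinement*, for regions $U\subseteq U'$, is $\langle U,\alpha\rangle-\sum_{\alpha'}\langle U',\alpha'\rangle$. The sum is over the extensions of $\alpha$ that satisfy the clauses of $\Phi$ contained in $U'$ but not in $U$. A refinement represents the zero function.
- A *flip* is $\langle U,\alpha\rangle-\langle U,\alpha^v\rangle$. Here $\alpha^v$ is $\alpha$ with $v\in U$ flipped, and every clause of $\Phi$ through $v$ must lie in $U$. A flip represents a function whose sum over all assignments is zero.

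A region $U$ *supports* a derived formula $F$ if it contains every clause of $\Phi$ that was deleted or altered. For a function $g$ of $X_U$, define
$$[F;g]=\sum_\alpha g(\alpha)\langle U,\alpha\rangle,$$
summed over the $\alpha$ that satisfy all clauses of $F$ coming from clauses inside $U$. This represents $g\mathbf 1_F$. Put $[F]=[F;1]$.

Our analysis uses only regions of size at most $N/2$. The union of two of these is a region, so modulo refinements $[F;g]$ does not depend on $U$.

**Definition 2.2.** A *valuation* is a linear functional $y$ that is nonnegative on atoms, vanishes on refinements and flips, has $y[\Phi]=1$, and satisfies
$$y[F;g_{\mathcal W}\mathbf 1_{\neg c}]\le 8m(c)\,y[F;g_{\mathcal W}].\tag{2}$$
We require (2) for all $F,\mathcal W,c$ as in Lemma 2.1 and all regions $U$ such that $U$ supports $F$, and $c$ and the clauses of $\mathcal W$ come from clauses inside $U$.

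The *true valuation* $y^*$ sums the represented function over all assignments and divides by the number of solutions of $\Phi$. It is a valuation by Lemma 2.1.

In Sections 3 and 4 we fix an arbitrary valuation $y$, and write $Z(F)=y[F]$ and $Z(F;\mathcal W)=y[F;g_{\mathcal W}]$. If $F'$ is obtained from a light formula $F$ by deleting clauses of total mass $\sigma$, then (2) gives
$$Z(F;\mathcal W)\le Z(F';\mathcal W)\le e^{9\sigma}Z(F;\mathcal W).\tag{3}$$
Compare $\Phi$ and $F$ with the formula obtained by deleting all clauses inside $U$. This shows that the valuations form a bounded polytope and that $Z(F)>0$ for light $F$. We put $\widehat F=[F]/Z(F)$.

Any combination $f$ of atoms can be written in many ways as
$$f=h+\sum_{U,\alpha,v}\varphi_{U,\alpha,v}\big(\langle U,\alpha\rangle-\langle U,\alpha^v\rangle\big)+\text{refinements},\tag{4}$$
where $h=\sum h_{U,\alpha}\langle U,\alpha\rangle$ and the displayed sum ranges over flips. The *cost* of this representation is
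$$\sum|\varphi_{U,\alpha,v}|\,y\langle U,\alpha\rangle+\Lambda\sum|h_{U,\alpha}|\,y\langle U,\alpha\rangle .$$
Let $\|f\|$ be the minimum cost. This is a seminorm, and $\|f\|\le\Lambda y(f)$ when $f$ has nonnegative coefficients.

Suppose that the region contains the variables of $\tau$ and all clauses of $\Phi$ that meet them. Averaging over these variables one at a time gives
$$\big\|[F;\mathbf 1_\tau]-2^{-|\tau|}[F|\tau]\big\|\le|\tau|\,2^{-|\tau|}Z(F|\tau).\tag{5}$$
The difference on the left is a combination of flips, so $y$ vanishes on it. If $F|\tau$ has an empty clause, we set $[F|\tau]=0$.

## 3 An Expansion Procedure

### 3.1 States

A clause $c$ is

- *long* if $|c|>0.6k$;
- *short* if $w(c)>K^8$;
- *very short* if $w(c)>K^{40}$.

A short clause has at most $k/2$ variables. A clause that is not very short has at least $0.49k$.

Relative to a set $P$ of *protected* variables, a clause $c$ is

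- *anchored* if it is not long and $|c\cap P|\ge0.4k$;
- *spent* if $|c\setminus P|<0.02k$.

**Definition 3.1.** A *state* $(F,P,t)$ consists of a derived formula $F=G\cup S$, a set $P$, and an *age* $t\in\{0,\dots,T\}$. Here $G\subseteq\Phi$ is the set of *untouched* clauses and $S$ is the set of *marked* clauses. We require:

1. No clause of $G$ meets $P$.
2. No clause of $S$ is long, and every short clause of $S$ is anchored.
3. Each variable lies in at most $2K^{40}$ clauses of $S$. Each variable outside $P$ lies in at most $K^{15}$.
4. The state comes with a region $R$ that supports $F$ and has $|R|\le L(t+1)$.

A *query* for the state is a piece $a$ of a clause of $\Phi\wedge a_0$ inside $R$, such that $a$ is either anchored or not short.

The formula of a state is light, because $3\gamma+2K^{40}2^{-0.4k}\le\lambda$.

Let $F^\circ$ consist of $G$ and the spent clauses of $S$. The *budget* of a state is
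$$H(F,P,t)=2^{10k}\exp\Big(2^{-k}t+\frac\gamma K\sum_{c\in S}|c\setminus P|\Big)\Big(\frac{Z(F^\circ)}{Z(F)}\Big)^{\delta}.$$
The sum over $S$ will pay for protecting variables that lie in many marked clauses. The last factor will help pay for anchoring short clauses. Note that $H\ge2^{10k}$, and that $H\ge2^{10k}\Lambda$ at age $T$.

### 3.2 The Procedure

Fix a state $(F,P_0,t_0)$ with $t_0<T$, and a query $a$. We build a finite tree. A node $u$ holds

- a *base* $B=G\cup S$;
- a multiset $D$ of *pending* clauses;
- a submultiset $\mathcal W\subseteq D$ of *witnesses*;
- a protected set $P\supseteq P_0$ and an age $t$.

We write $[u]=[B\cup D]$ and $Z(u)=Z(B\cup D)$.

To *pin* a clause $c$, move every clause of $B$ that meets $c$ into $D$. Then restrict $D$ and $\mathcal W$ by the assignment that violates $c$. A pending clause is *fresh* if it came from $G$ and *recycled* if it came from $S$.

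The root is obtained by pinning $a$, starting from $B=F$, $D=\mathcal W=\emptyset$ and $P=P_0$. It has age $t_0+1$.

A node with an empty clause is *dead*. A live node of age $T$ is *cut off*. At any other node we take the first applicable step below, breaking ties arbitrarily.

> **Expansion Procedure**
>
> 1. If some $c\in D$ is long, *drop* it. Put $Q=c$.
> 2. If some $c\in D$ is very short, *reveal* $Q=c$.
> 3. If a variable $v$ lies in more than $K^{40}$ clauses of $D$, *reveal* $Q=\{v\}$.
> 4. If a variable $v\notin P$ lies in more than $K^{15}$ clauses of $S\cup D$, *protect* $Q=\{v\}$.
> 5. If some $c\in D$ is short and not anchored, *protect* $Q=c\setminus P$ and make $c$ a witness.
>
> If no step applies, the node is a *leaf*.

Each step has a list $c_1,\dots,c_j$ of clauses to *discard*:

- A drop discards only $c$.
- A protection discards the clauses of $G$ that meet $Q$.
- A reveal discards the clauses of $B$ that meet $Q$, with one exception. If $Q\cap P_0=\emptyset$, clauses with at least $0.4k$ variables in $P_0$ are *kept*.

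The $i$-th *correction child* $u_i$ is obtained by deleting $c_1,\dots,c_i$ and pinning $c_i$. The *main children* $u'$ are obtained by deleting the whole list and then completing the step:

- A drop has one main child, with no further change.
- A protection has one main child. In it $Q$ is added to $P$, and in step 5 the clause $c$ is added to $\mathcal W$.
- A reveal has one main child for each assignment $\tau$ of $Q$. In it $B$, $D$ and $\mathcal W$ are restricted by $\tau$. The restrictions of kept clauses stay in $S$.

Children have age $t+1$. At each step we add to $R$ all variables within distance two of $Q$, and at the root we do the same with $a$. This adds at most $L$ variables. It also places inside $R$ every clause that is deleted, is altered, or meets an assigned variable.

Write $\operatorname{avg}$ for the uniform average over the main children. For any formula $J$ containing the discard list,
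$$\mathbf 1_J=\mathbf 1_{J\setminus\{c_1,\dots,c_j\}}-\sum_i\mathbf 1_{\neg c_i}\mathbf 1_{J\setminus\{c_1,\dots,c_i\}}.$$
Together with (5), this gives
$$[u]=\operatorname{avg}[u']-\sum_im(c_i)[u_i]+f,\tag{6}$$
where $y(f)=0$ and $\|f\|\le2k\big(\operatorname{avg}Z(u')+\sum_im(c_i)Z(u_i)\big)$.

**Lemma 3.2.** The following hold at every live node.

1. $(B,P,t)$ is a state. Each short clause of $S$ has at least $0.4k$ variables in $P_0$. Each variable outside $P_0$ lies in at most $K^{15}$ clauses of $S$.
2. Fresh clauses avoid $P_0$, recycled clauses are not long, and witnesses are contained in $P$.
3. At a leaf, $(B\cup D',P,t)$ is a state for every $D'\subseteq D$, with $D'$ regarded as marked. Every clause of $D$ is a query for it.

*Proof.* No clause enters $S$ during the expansion. A clause that is restricted and stays in $S$ is a kept clause, and it retains its variables in $P_0$. A variable is protected only after the untouched clauses through it are discarded. These facts give the first two statements.

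At a leaf, the failure of steps 1 and 5 gives condition 2 of Definition 3.1. The failure of step 4 gives condition 3 outside $P$. A variable outside $P_0$ lies in at most $K^{15}+K^{40}$ clauses of $S\cup D$. All clauses through a variable of $P_0$ descend from clauses marked in $F$, so there are at most $2K^{40}$ of them. ∎

### 3.3 How Quickly Does the Expansion Decay?

Put $\theta_c=\gamma/K$ for fresh clauses and $\theta_c=2^{-0.1k}$ for recycled clauses. Define
$$\pi(D)=\sum_{c\in D}\theta_c\big(|c|+|c\setminus P|\big),\qquad V(u)=Z(B)\,H(B,P,t)\Big(\frac{Z(B;\mathcal W)}{Z(B)}\Big)^{\delta}e^{\pi(D)} .$$
At dead nodes put $V=0$. Partition functions enter $V$ only through the product
$$Z(B)^{1-2\delta}\,Z(B^\circ)^\delta\,Z(B;\mathcal W)^\delta.\tag{7}$$
Since $\mathcal W\subseteq D$, we have $Z(u)\le Z(B;\mathcal W)\le Z(B)$. It follows that
$$Z(u)\,H(B,P,t)\le Z(B;\mathcal W)\,H(B,P,t)\le V(u).\tag{8}$$

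Call a step of type 2–5 *exceptional* if $Q$ meets a recycled clause, and *ordinary* otherwise. We assign two numbers to each step.

| Step | $\sigma$ | $\rho$ |
|---|---|---|
| 1 | $m(c)\le2^{-0.6k}$ | $\gamma/K$ |
| ordinary 2 or 3 | $K^{24}\gamma$ | $K^{38}\gamma$ |
| ordinary 4 | $3\gamma$ | $K^{13}\gamma$ |
| ordinary 5 | $2k\gamma$ | $K^{6}\gamma$ |
| exceptional | $2k\lambda$ | $2^{-0.11k}$ |

In every case the discarded clauses have total mass at most $\sigma$. For an ordinary reveal, $Q$ lies in a fresh clause and so avoids $P_0$. Each variable of $Q$ then contributes at most $3\gamma+K^{15}K^8\gamma$. The other cases are immediate.

We always have $\sigma=o(\rho)$. Except in an ordinary step 5, we have $\sigma\le K^{-12}\rho$.

For a quantity $x$ defined on the main children, write $|x|_j=(\operatorname{avg}|x|^j)^{1/j}$.

**Lemma 3.3.**

(a) At the root, $V\le(1+O(k^2/K))\,Z(F)H(F,P_0,t_0)$.

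(b) Every correction child has $V(u_i)\le2V(u)$.

(c) The main children satisfy $|V(u')|_8\le(1-\rho)V(u)$.

(d) If $B'$ is the base of a main child and $b=Z(B')/Z(B)$, then $|b|_4$ and $|1/b|_4$ are at most $1+O(\sigma)$.

*Proof.* A pin and the deletions before it remove base clauses of total mass at most $4k\lambda$. By (3), this multiplies (7) by $1+O(k\lambda)$. At most $2k$ members of a disjoint family meet the pinned variables, so restricting $\mathcal W$ multiplies $g_{\mathcal W}$ by at most $8$. This factor is raised to the power $\delta$, and it is absent at the root. The pin creates at most $2kd$ fresh clauses and at most $4kK^{40}$ recycled clauses, so $\pi$ grows by $O(k^2/K)$. This proves (a) and (b).

For (c), consider the quantity
$$\frac\gamma K\sum_{c\in S}|c\setminus P|+\pi(D).$$
It does not increase at a live main child. It falls by at least

- $0.6k\gamma/K$ in step 1;
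- $K^{39}\gamma$ in step 3;
- $K^{14}\gamma$ in step 4;
- $2^{-0.1k}$ in any exceptional step.

The increase in age costs a factor $e^{2^{-k}}$, which is negligible compared with $\rho$. The discards multiply (7) by at most $e^{9\sigma}$. Enlarging $P$ or $\mathcal W$ cannot increase (7). This proves (c) and (d) for drops and protections, except for (c) in an ordinary step 5. That case is Lemma 3.4 below.

Now consider a reveal, and let $\bar B$ be the base after the discards. Set
$$b_1=\frac{Z(\bar B|\tau)}{Z(\bar B)},\qquad b_2=\frac{Z(\bar B^\circ|\tau)}{Z(\bar B^\circ)},\qquad b_3=\frac{Z(\bar B|\tau;\mathcal W|\tau)}{Z(\bar B;\mathcal W)},$$
with $b_3=0$ at dead children. A spent clause stays spent under restriction. So the restriction multiplies (7) by at most $b_1^{1-2\delta}b_2^\delta b_3^\delta$.

Since $y$ vanishes on flips, $\operatorname{avg}b_1=\operatorname{avg}b_2=1$. Disjoint violated clauses restrict to disjoint violated clauses, so $\operatorname{avg}b_3\le1$.

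At most $2kK^{15}$ clauses are kept, and each has mass at most $2^{-0.4k}$ both before and after the restriction. By (3), both $b_1$ and $b_2$ equal $1+O(\lambda)$. As they have mean one, any bounded power of either has average $1+O(\lambda^2)$. Since $\lambda^2\le\sigma$, this proves (d).

Jensen's inequality gives $|b_3^\delta|_{32}\le1$. Hölder's inequality with four factors now gives
$$\big|b_1^{1-2\delta}b_2^\delta b_3^\delta\,\mathbf 1_{\rm live}\big|_8\le(1+O(\lambda^2))\,(\operatorname{avg}\mathbf 1_{\rm live})^{1/32}.$$
In step 2, at least a fraction $m(c)>K^{40}\gamma$ of the main children are dead. In step 3 we use the decrease listed above. This proves (c). ∎

It remains to see why anchoring a short clause $c$ pays for itself. Suppose $c$ is violated. If the base clauses nearly contained in $c$ are then likely to be satisfied, the new witness lowers $Z(B;\mathcal W)$. If they are not, they lower $Z(B^\circ)$, because the step makes them spent.

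**Lemma 3.4.** In an ordinary step 5, enlarging $P$ and $\mathcal W$ multiplies (7) by at most $(1-m(c)/(3k))^\delta$.

Since $m(c)>K^8\gamma$, this gives Lemma 3.3(c) with $\rho=K^6\gamma$.

*Proof.* The clause $c$ is fresh, so it avoids $P_0$. Also $|c\cap P|<0.4k$. Steps 2 and 3 do not apply, so every pending clause has at least $0.49k$ variables and every variable lies in at most $K^{40}$ pending clauses. Let $\bar B$ be the base after the discards. No untouched clause of $\bar B$ meets $c$.

Let $\mathcal N$ consist of the clauses of $S$ with fewer than $0.02k$ variables outside $c$. Such a clause has fewer than $0.02k$ variables in $P_0$, so it is not short by Lemma 3.2. It therefore has at least $0.47k$ variables in $c$, and at least $0.07k$ in $Q=c\setminus P$. Hence the clauses of $\mathcal N$ are not spent before the step and are spent after it. Moreover $|\mathcal N|\le kK^{15}$.

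Let $\mathcal O$ consist of the other clauses of $\bar B$ or $\mathcal W$ that meet $c$. Then $|\mathcal O|\le K^{41}$, and each clause of $\mathcal O$ has at least $0.02k$ variables outside $c$. For witnesses, this holds because they are contained in $P$.

Let $\omega$ be the probability that a uniform assignment violates some clause of $\mathcal N$, conditioned on violating $c$.

For a pair $(J,\mathcal V)$, let $\mu_{J,\mathcal V}$ be the distribution on assignments $\alpha$ of the enlarged region that is proportional to $y[J;g_{\mathcal V}\mathbf 1_\alpha]$. With $\bar B^\circ$ taken relative to the old set $P$, we claim that
$$\mu_{\bar B^\circ,\emptyset}\big(c\text{ and some clause of }\mathcal N\text{ are violated}\big)\ge m(c)(\omega-o(1)),\tag{9}$$
$$\mu_{\bar B,\mathcal W}\big(c\text{ is violated and no clause of }\mathcal N\cup\mathcal O\text{ is}\big)\ge m(c)(1-\omega-o(1)).\tag{10}$$

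Take either pair. Obtain $\mu'$ by deleting, from both members of the pair, all clauses that meet $c$. Obtain $\mu''$ by also deleting all clauses that meet a clause of $\mathcal N$.

The unnormalized weights of $\mu'$ are at most those of $\mu''$. They are equal unless one of the additionally deleted clauses is violated. Those clauses have total mass $O(k^2K^{15}\lambda)$. By (2), $\mu'$ and $\mu''$ are therefore within total variation distance $o(1)$.

Because $y$ vanishes on flips, the variables of $\mathcal N$ are uniform under $\mu''$. For the same reason, the variables of $c$ are uniform and independent of the rest under $\mu'$. So $c$ is violated with $\mu'$-probability $m(c)$. Conditioned on that event:

- some clause of $\mathcal N$ is violated with probability $\omega\pm o(1)$;
- by (2), some clause of $\mathcal O$ is violated with probability at most $8K^{41}2^{-0.02k}=o(1)$.

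When none of the clauses deleted to form $\mu'$ is violated, the original pair and $\mu'$ give the same unnormalized weight. The original pair has the smaller normalizing constant. Since $\bar B^\circ$ contains no clause of $\mathcal N$, both (9) and (10) follow.

By (9), making $\mathcal N$ spent multiplies $Z(\bar B^\circ)$ by at most $1-m(c)(\omega-o(1))$. On the event in (10), adding $c$ to $\mathcal W$ raises $\nu_{\mathcal W}$ by one. So $Z(\bar B;\mathcal W)$ is multiplied by at most $1-m(c)(1-\omega-o(1))/k$. Neither quantity increases, and one of the two bounds is at most $1-m(c)/(3k)$. ∎

## 4 Implications of the Expansion Procedure

For a state $(F,P,t)$ and a query $a$, define
$$r(F,a)=\frac{y[F;\mathbf 1_{\neg a}]}{Z(F)},\qquad E(F,a)=\frac{\big\|[F;\mathbf 1_{\neg a}]-r(F,a)[F]\big\|}{Z(F)} .$$
By (2), $r(F,a)\le8m(a)\le8\lambda$. When $F\cup\{a\}$ is derived, we have $[F\cup\{a\}]=[F]-[F;\mathbf 1_{\neg a}]$, and so
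$$\big\|\widehat{F\cup\{a\}}-\widehat F\big\|=\frac{E(F,a)}{1-r(F,a)}\le(1+9\lambda)E(F,a).\tag{11}$$

The following is our main estimate.

**Theorem 4.1.** For every state and query, with $H=H(F,P,t)$:

(I) If $a$ is not short, then $E(F,a)\le H\sqrt{\gamma\,w(a)^{1/2}\,\big(r(F,a)+\gamma/K\big)}$.

(II) In all cases, $E(F,a)\le2K^3m(a)H$.

(III) If $a$ is anchored, then $E(F,a)\le2^{-0.6k}H$.

We use downward induction on the age. At age $T$ we have $E\le2\Lambda$ and $H\ge2^{10k}\Lambda$. Each of the three bounds is at least $2^{-2k}H$, so all three hold.

For the rest of this section, fix a state $(F,P_0,t_0)$ with $t_0<T$ and a query $a$, and assume the theorem at all larger ages. In the expansion tree put
$$\Delta(u)=\big\|[u]-Z(u)\widehat B\big\|,\qquad q(u)=Z(u)/Z(B).$$
For $\vartheta\in\{1/2,3/4\}$, put
$$M_\vartheta(u)=\gamma\sum_c\min\{w(c),K^8\}^{\vartheta},$$
summed over the fresh pending clauses that are not anchored. All these quantities are zero at dead nodes. Finally, let $\kappa=(1+5/K)/e$.

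**Lemma 4.2.** At a node where a step is taken,
$$\Delta(u)\le\operatorname{avg}\Delta(u')+\sum_im(c_i)\Delta(u_i)+O(K^3\sigma)V(u).$$

*Proof.* Write $H=H(B,P,t)$. Applying $y$ to (6) gives
$$Z(u)=\operatorname{avg}Z(u')-\sum_im(c_i)Z(u_i).\tag{12}$$
Subtract $\widehat B$ times (12) from (6). A live child with base $B'$ then contributes its own $\Delta$, plus its $Z$ times $\|\widehat{B'}-\widehat B\|$.

The $Z$ of a child is at most $Z(B';\mathcal W')$, where $\mathcal W'$ is its witness set. This is $O(Z(B;\mathcal W))$, since the base changes by clauses of total mass $O(k\lambda)$ and the factor $g_{\mathcal W}$ grows by at most $8$. By (8), it is $O(V(u)/H)$. In particular, $\|f\|=O(\sigma)V(u)$ in (6), because $H\ge2^{10k}$ and $\sigma\ge2^{-2k}$.

Pass from $B$ to $B'$ by deleting clauses one at a time and then inserting the restrictions of any kept clauses. Every intermediate formula is a state with protected set $P$ and age $t+1$, and the clause being deleted or inserted is a query. By (3), each of these states has budget at most $2H$. We can therefore apply (11) and the induction hypothesis.

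For a correction child, (II) gives $\|\widehat{B'}-\widehat B\|=O(K^3k\lambda)H=O(H)$. The coefficients of these children sum to at most $\sigma$.

For the main child of a drop, $B'=B$. For any other main child, use (II) for the discarded clauses and (III) for the kept clauses and their restrictions. Since $\sigma\ge\gamma$ in these steps,
$$\|\widehat{B'}-\widehat B\|=O\big(K^3\sigma+kK^{15}2^{-0.6k}\big)H=O(K^3\sigma)H.$$
Summing the contributions proves the lemma. ∎

The constant $e$ enters at the leaves.

**Lemma 4.3.** At a leaf $u$, put $s=\sum_{c\in D}\theta_c$. Then
$$\Delta(u)\le V(u)\Big(e^{-s/2}\sqrt{\kappa\,q(u)\,M_{1/2}(u)}+2^{-0.09k}\Big).$$
If $D$ has no fresh clause, then $\Delta(u)\le2^{-0.3k}V(u)$.

*Proof.* Insert the clauses of $D$ into $B$ one at a time. Let $F_i$ be the formula before the $i$-th insertion, and let $H_i$ be its budget. Let $r_i$ and $E_i$ be the quantities for the $i$-th clause, and write $q=q(u)$. Then $q=\prod_i(1-r_i)$, so $\sum_ir_i\le\ln(1/q)$.

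We have $Z(F_i^\circ)\le Z(B^\circ)$ and $Z(F_i)\ge qZ(B)$. Also $Z(B;\mathcal W)\ge qZ(B)$. Comparing the definitions of $H_i$ and $V$ gives
$$Z(B)H_i\le V(u)\,q^{-2\delta}\exp\Big(-\sum_{c\in D}\theta_c|c|\Big)\le V(u)\,q^{-2\delta}e^{-2s}.$$
By (11),
$$\Delta(u)\le(1+9\lambda)\,V(u)\,q^{1-2\delta}e^{-2s}\sum_iE_i/H_i .$$

We split the sum into three parts.

- A recycled clause is anchored or not short. By (III) or (II), it contributes at most $2^{-0.4k}=2^{-0.3k}\theta_c$.
- A fresh anchored clause contributes at most $2^{-0.6k}=K2^{-0.1k}\theta_c$, by (III).
- The remaining clauses are fresh and not short. By (I) and Cauchy–Schwarz, together they contribute at most $\sqrt{M_{1/2}\,(\ln(1/q)+s)}$.

Since $(1+9\lambda)se^{-2s}\le1$, the first two parts give the additive term and the last assertion. For the third part, use
$$q^{1-4\delta}\big(\ln(1/q)+s\big)\le\frac1{e(1-4\delta)}+s\le\frac{e^{3s}}{e(1-4\delta)},$$
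together with $(1+9\lambda)^2/(1-4\delta)\le1+5/K$. ∎

**Lemma 4.4.** Put $\eta(u)=K^{-11}+K^{-5}M_{3/4}(u)$.

(a) Every node satisfies $\Delta(u)\le K^3V(u)$.

(b) If every fresh clause at $u$ has at least $0.8k$ variables, then $\Delta(u)\le2^{-k/4}V(u)$.

(c) If $u$ is reached from the root through main children only, then
$$\Delta(u)\le V(u)\Big(\sqrt{\kappa\,M_{1/2}(u)\,\big(q(u)+\eta(u)\big)}+K^3\eta(u)\Big).$$

*Proof.* We prove each statement by induction from the bottom of the tree. Dead nodes are trivial. At a cut-off node, (8) gives $\Delta\le2\Lambda Z(u)\le2^{-k}V$, which suffices for all three statements. At a leaf they follow from Lemma 4.3; for (a) we use $M_{1/2}\le K^5s$.

*(a)* At a step, Lemmas 3.3 and 4.2 give
$$\Delta(u)\le K^3\big(1-\rho+O(\sigma)\big)V(u)\le K^3V(u).$$
Applying (a) to the correction children in Lemma 4.2, we also obtain
$$\Delta(u)\le\operatorname{avg}\Delta(u')+O(K^3\sigma)V(u).\tag{13}$$

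*(b)* If a fresh clause is present, the step drops a fresh clause, so $\sigma\le2^{-0.8k}$.

Otherwise the step is exceptional. Indeed, $Q$ always meets a pending clause; for step 4 this follows from Lemma 3.2(1).

In both cases the main children inherit the hypothesis, and $K^3\sigma=o(2^{-k/4}\rho)$. Now apply (13) and Lemma 3.3(c).

*(c)* A protection leaves $D$ unchanged. So along main children no reveal follows a protection. At every reveal under consideration we thus have $P=P_0$, and no fresh clause is anchored before or after the step.

Suppose the reveal assigns $j$ variables of a fresh clause. The clause survives in a fraction $2^{-j}$ of the main children, and its term in $M_\vartheta$ grows by a factor of at most $2^{j\vartheta}$. So the $1/\vartheta$-norm of that term does not increase. Drops and protections only remove terms. By Minkowski's inequality,
$$|M_{1/2}(u')|_2\le M_{1/2}(u),\qquad \bar\eta:=|\eta(u')|_{4/3}\le\eta(u).$$
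In an ordinary step 5, a fresh short clause becomes anchored. In that case we have the stronger bound
$$\bar\eta\le\eta(u)-K\gamma.\tag{14}$$

By (12) and (3), $\operatorname{avg}Z(u')\le Z(u)+2\sigma Z(B)$. With $b$ as in Lemma 3.3(d),
$$q(u')+\eta(u')=\frac1b\Big(\frac{Z(u')}{Z(B)}+b\,\eta(u')\Big).$$
The bracket has average at most $q(u)+2\sigma+|b|_4\,\bar\eta$.

Apply Hölder's inequality with exponents $8,4,2,8$ to the following four factors: $V(u')$, $M_{1/2}(u')^{1/2}$, the square root of the bracket, and $b^{-1/2}$. Also use $\operatorname{avg}V(u')\eta(u')\le|V(u')|_8\,\bar\eta$. With (13), Lemma 3.3 and the induction hypothesis, we obtain
$$\frac{\Delta(u)}{V(u)}\le(1-\rho)(1+O(\sigma))\sqrt{\kappa M_{1/2}(u)\big(q(u)+2\sigma+\bar\eta\big)}+K^3\big((1-\rho)\bar\eta+O(\sigma)\big).$$

In an ordinary step 5 we have $\sigma=2k\gamma=o(K\gamma)$. So (14) absorbs both additive terms in $\sigma$, and $1-\rho$ absorbs the factor $1+O(\sigma)$.

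In every other step, $\sigma\le K^{-12}\rho\le\rho\,\eta(u)/K$. So the factors $1-\rho$ absorb all three. This proves (c). ∎

*Proof of Theorem 4.1.* Let $u$ be the root, with base $B$. Write $m=m(a)$, $w=w(a)$ and $r=r(F,a)$. If $u$ is dead, then $E=0$. Otherwise (5) gives $rZ(F)=mZ(u)$. Since $Z(B)\ge Z(F)$, it follows that $m\,q(u)\le r$.

The base $B$ arises from $F$ by deleting clauses of total mass at most $2k\lambda$. As in Lemma 4.2, $\|\widehat B-\widehat F\|=O(K^3k\lambda)H$. Using (5) and $Z(u)\le2Z(F)$, we get
$$E(F,a)\le m\Big(\frac{\Delta(u)}{Z(F)}+2^{-0.3k}H\Big).\tag{15}$$
Lemmas 3.3(a) and 4.4(a) now give (II).

If $a$ is anchored, it has at most $0.2k$ unprotected variables. Every fresh clause at the root therefore has at least $0.8k$ variables. Lemma 4.4(b) and $m\le2^{-0.4k}$ give (III).

For (I), suppose that $w\le K^8$. An untouched clause that shares $j\ge1$ variables with $a$ yields a fresh clause of weight at most $\gamma2^j$. The overlaps $j$ sum to at most $d|a|$. The function $2^{\vartheta j}/j$ is log-convex, and $|a|\ge0.49k$ is large, so its maximum on $[1,|a|]$ is attained at $|a|$. Therefore
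$$M_\vartheta(u)\le\gamma d\,(\gamma2^{|a|})^\vartheta=\gamma d\,w^{-\vartheta}.$$
In particular,
$$m\,\eta(u)\le\gamma w\big(K^{-11}+3K^{-5}w^{-3/4}\big)\le4K^{-5}\gamma w^{1/4}\le\gamma/K .$$

Substitute Lemma 4.4(c) and Lemma 3.3(a) into (15), and use $mw^{-1/2}=\gamma w^{1/2}$. This gives
$$\frac{E(F,a)}H\le\big(1+O(k^2/K)\big)\sqrt{\kappa\gamma d}\,\sqrt{\gamma w^{1/2}(r+\gamma/K)}+8K^{-2}\gamma w^{1/4}.$$
The last term equals $8K^{-3/2}\sqrt{\gamma w^{1/2}\cdot\gamma/K}$. By (1),
$$\big(1+O(k^2/K)\big)\sqrt{\kappa\gamma d}+8K^{-3/2}\le1 .$$
This proves (I) and completes the induction. ∎

## 5 Certifying the Marginal Probabilities

A *certificate* is a number $\hat r\in[0,1]$ together with a representation (4) of
$$f=[\Phi;\mathbf 1_{\neg a_0}]-\hat r\,[\Phi].$$
Being a certificate is a linear condition that does not involve any valuation. Only the cost depends on $y$. Put $C=2^{10k}$.

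**Theorem 5.1.** A rational certificate whose cost under the true valuation is at most $C$ can be found deterministically in time $\operatorname{poly}(n)\,\Lambda^{2^{O(k)}}$.

*Proof.* Fix a valuation $y$. The triple $(\Phi,\emptyset,0)$ is a state with budget $C$, and $a_0$ is a query for it. By Theorem 4.1(II), some certificate has cost at most $2K^32^{-k}C\le C$ under $y$.

Introduce variables that bound the absolute values of the coefficients $\varphi$ and $h$. The cost then becomes bilinear in $y$ and the certificate. The valuations form a nonempty bounded polytope, and the certificates form a polyhedron. Linear programming duality gives
$$\min_{\text{certificates}}\ \max_y\ \text{cost}\;=\;\max_y\ \min_{\text{certificates}}\ \text{cost}\;\le\;C .$$
Replacing the inner maximum on the left by its dual produces a single linear program. An optimal solution has cost at most $C$ under every valuation, and in particular under $y^*$.

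It remains to bound the size of this program. The graph on the variables has degree at most $2kd$, so there are $(kd)^{O(N)}$ regions. A region contains at most $dN$ clauses, and each clause has at most $2^{2k}$ pieces. Hence the atoms, refinements, flips and inequalities (2) can be listed in time $\operatorname{poly}(n)\,2^{O(kdN)}$. Their coefficients are rational numbers with $O(kdN)$ bits. Since $N=2^{O(k)}\log\Lambda$, the program can be solved within the stated time. ∎

Apply $y^*$ to the identity (4) of the certificate. Flips and refinements vanish, and the cost bound gives $|y^*(h)|\le C/\Lambda$. Therefore
$$\Big|\hat r-\Pr\big[a_0\text{ is violated}\mid\Phi\text{ is satisfied}\big]\Big|\le C/\Lambda.\tag{16}$$

## 6 Applications

Let the input formula have clauses $a_1,\dots,a_\ell$, where $\ell\le nd$. Every prefix of this list is a $(k,d)$-formula. Take $\Lambda=\lceil100Cnd/\varepsilon\rceil$. For each $i$, compute a certificate with $\Phi=a_1\wedge\dots\wedge a_{i-1}$ and $a_0=a_i$. This takes time $(n/\varepsilon)^{2^{O(k)}}$ in total.

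### 6.1 Approximate Counting

*Proof of Theorem 1.3(1).* Let $r_i$ be the probability that a uniform solution of the first $i-1$ clauses violates $a_i$. The number of solutions is $2^n\prod_i(1-r_i)$. Lemma 2.1 gives $r_i\le8\cdot2^{-k}$, and (16) gives $|\hat r_i-r_i|\le\varepsilon/(100nd)$. Hence $2^n\prod_i(1-\hat r_i)$ is correct within a factor $1\pm\varepsilon$. ∎

### 6.2 Approximate Sampling

Fix one certificate, and let $Z^*$ be the number of solutions of $\Phi$. We now read atoms as the functions they represent. Define
$$j(X,v)=\sum_{U,\alpha}\varphi_{U,\alpha,v}\,\langle U,\alpha\rangle(X),\qquad J(X,v)=j(X,v)-j(X^v,v).$$
Then $J$ is an antisymmetric flow on the hypercube. Its value on any edge can be computed in time polynomial in $n$ and the size of the certificate.

Let $\operatorname{div}(X)=\sum_vJ(X,v)$. The certificate states that
$$\mathbf 1_\Phi\,(\mathbf 1_{\neg a_0}-\hat r)=\operatorname{div}+h,\qquad \sum_X|h(X)|\le\frac{CZ^*}\Lambda,\qquad\sum_{X,v}J(X,v)^+\le CZ^*.\tag{17}$$
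Here $x^+$ and $x^-$ denote positive and negative parts.

> **Insertion Procedure.** If the input $X$ satisfies $a_0$, return it. Otherwise repeat the following at most $\Lambda$ times, and then return the current assignment.
>
> At $X$, move to $X^v$ with probability proportional to $J(X,v)^+$, or stop with probability proportional to $\operatorname{div}(X)^-$. If all these numbers are zero, stop.

**Lemma 6.1.** If the input is a uniform solution of $\Phi$, the output is within total variation distance $6C/\Lambda$ of a uniform solution of $\Phi\wedge a_0$.

*Proof.* First run the walk with no time limit, starting from the measure $\operatorname{div}^+$. The function
$$\operatorname{div}(X)^-+\sum_vJ(X,v)^+=\operatorname{div}(X)^++\sum_vJ(X^v,v)^+$$
solves the linear equations for the expected number of visits to $X$. The expected number of visits is the least nonnegative solution of those equations, so it is at most this function. In particular, the walk stops almost surely.

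The mass that stops at $X$ is at most $\operatorname{div}(X)^-$. Equality holds, because $\operatorname{div}^+$ and $\operatorname{div}^-$ have the same total mass. The total number of moves, weighted by mass, is at most $CZ^*$. So the time limit affects mass at most $CZ^*/\Lambda$.

Now give each solution of $\Phi$ mass $1-\hat r$. The mass on solutions that violate $a_0$ is the positive part of $\mathbf 1_\Phi(\mathbf 1_{\neg a_0}-\hat r)$. The negative part of this function puts mass $\hat r$ on each solution of $\Phi\wedge a_0$. By (17), these two parts differ from $\operatorname{div}^+$ and $\operatorname{div}^-$ by at most $CZ^*/\Lambda$ in total $\ell_1$ distance.

The walk therefore delivers mass $\hat r$ to each solution of $\Phi\wedge a_0$, up to a total $\ell_1$ error of $3CZ^*/\Lambda$. Each of these solutions also keeps its own mass $1-\hat r$. The total mass is $(1-\hat r)Z^*\ge Z^*/2$, and normalizing proves the lemma. ∎

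*Proof of Theorem 1.3(2).* Start from a uniform assignment, and run the Insertion Procedure for $a_1,\dots,a_\ell$ in turn. The errors add up to at most $6C\ell/\Lambda\le\varepsilon/2$. Rounding the transition probabilities, so that they can be realized with fair bits, costs at most another $\varepsilon/2$. There are at most $\ell\Lambda$ moves, so the running time is as claimed. ∎

### 6.3 The Matching Lower Bound

For completeness we recall the reduction of [BDK, BGGGS]. It uses the following theorem [SS, GŠV]. Unless $\mathrm{NP}=\mathrm{RP}$, the hard-core partition function on graphs of maximum degree $d\ge3$ has no fully polynomial randomized approximation scheme at any fixed activity greater than
$$\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d}.$$

**Proposition 6.2** ([BGGGS]). If $d\ge e\,2^{\lceil k/2\rceil}+1$, then neither algorithm of Theorem 1.3 has a polynomial time counterpart, unless $\mathrm{NP}=\mathrm{RP}$.

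*Proof.* Put $\beta=\lceil k/2\rceil$. Given a graph on $n$ vertices, replace each vertex by a block of $\beta$ variables. Replace each edge by the OR of its two blocks. The all-false blocks of a solution form an independent set. So the number of solutions is $(2^\beta-1)^n$ times the hard-core partition function at activity $1/(2^\beta-1)$.

Since $\lambda_c(d)<e/(d-3)\le1/(2^\beta-1)$, counting is hard. A sampler would estimate the probabilities $r_i$ of Section 6.1, and hence the count. ∎

## 7 Conclusion

For large even $k$, the threshold for counting and sampling the solutions of $(k,d)$-formulas is $(e\pm2^{-\Omega(k)})\,2^{k/2}$. To this precision, negated literals and irregular overlaps make the problem no harder than the hard-core model.

We leave open the constant for odd $k$, which lies between $e$ and $\sqrt2\,e$. The exponent of our running time also grows with $k$. It would be interesting to reach the same threshold with a fixed exponent, as the randomized algorithms of [LWYZZ, JMP] do in their smaller range.
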